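\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Partial calmness is generic for bilevel optimization problems with linearly structured lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel optimization problems whose lower level is linear in the follower's variable were once
believed to be partially calm at all local minimizers. Mehlitz, Minchenko, and Zemkoho refuted this.
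We prove that the statement is nevertheless generically true. For semialgebraic or, more generally,
definable data, it holds after every constant shift of the follower's costs and right-hand side
outside a set of lower dimension. No constraint qualification, smoothness, or restriction on the
dimensions is needed, and the error bound behind the standard criteria may fail for an open set of shifts.
Generically, large penalty parameters also exclude infeasible local minimizers of the penalized
problem, and we estimate the required parameter for random shifts.
Finally, we determine what remains true for quadratic and conic lower level problems.
\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimization, Exact penalization, Genericity, Partial calmness\\
\textbf{MSC:} 49J53, 90C30, 90C31

\section{Introduction}\label{sec:introduction}

This paper deals with the optimistic bilevel optimization problem
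\begin{equation}\label{eq:BPP}\tag{BPP}
  \min_{x,y}\{F(x,y)\mid (x,y)\in Z,\ y\in S(x)\}
\end{equation}
in which the follower solves a linear program, i.e.,
\begin{equation}\label{eq:LL}
  \forall x\in\R^n\colon\quad S(x):=\argmin_y\{c(x)^\top y\mid A(x)+B(x)y\le 0\}.
\end{equation}
Here, $F\colon\R^n\times\R^m\to\R$ is lower semicontinuous, and $c\colon\R^n\to\R^m$,
$A\colon\R^n\to\R^q$, and $B\colon\R^n\to\R^{q\times m}$ are continuous.
The set $Z\subset\R^n\times\R^m$ is arbitrary, the classical choice being $Z=X\times\R^m$.
Let $\varphi(x)$ be the optimal value in \eqref{eq:LL}. Following \citet{YeZhu1995}, one calls
\eqref{eq:BPP} \emph{partially calm} at a local minimizer if, for some $\kappa>0$,
this point is also a local minimizer of
\begin{equation}\label{eq:OVR}\tag{OVR$(\kappa)$}
  \min_{x,y}\{F(x,y)+\kappa(c(x)^\top y-\varphi(x))\mid (x,y)\in Z,\ A(x)+B(x)y\le 0\}.
\end{equation}
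This is the standard hypothesis behind optimality conditions and algorithms which are based on
the optimal value function.

\citet[Theorem~4.2]{DempeZemkoho2013} asserted that the structure \eqref{eq:LL} always implies
partial calmness. \citet{MMZ2020} located the error and gave three counterexamples with polynomial data.
They proved that the assertion survives if $c$ and $B$ are constant, and also if $S$ is inner
semicontinuous and a constant rank condition holds; see \citet{MehlitzMinchenko2020} for refinements.
These positive results all rest on the local error bound
\begin{equation}\label{eq:EB}
  \alpha\,\dist(y,S(x))\le c(x)^\top y-\varphi(x)
\end{equation}
for lower level feasible points. It tends to fail where the follower switches between vertices,
and this is where solutions of pricing problems are located. Accordingly, partial calmness is
regarded as restrictive even for \eqref{eq:LL}, see also \citet{HenrionSurowiec2011}.

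This leaves the question whether the counterexamples are typical or exceptional.
Failure of \eqref{eq:EB} can be stable under perturbations, see Example~\ref{ex:EB}, so the
criteria above cannot decide it. We show that the counterexamples are exceptional.
Let the data be semialgebraic or, more generally, definable, and replace $c(x)$ by $c(x)+a$ and
$A(x)$ by $A(x)+b$. Our main result, Theorem~\ref{thm:main}, states that for all $(a,b)$ outside a
closed set of dimension less than $m+q$,
\begin{itemize}
\item the bilevel problem is partially calm at every local minimizer,
\item for large $\kappa$, every local minimizer of \eqref{eq:OVR} within prescribed bounds is a
  local minimizer of the bilevel problem, and
\item the penalty is globally exact under natural boundedness assumptions.
\end{itemize}
The matrix $B$ and the upper level are not perturbed. The function $F$ need not be Lipschitz
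continuous, $Z$ may be singular and contain coupling constraints, Slater's condition may fail,
and $\varphi$ may be discontinuous. The proof does not move a suboptimal response $y$ to the set
$S(x)$. It keeps $(x,y)$ fixed and moves the lower level problem instead: $y$ is exactly optimal
after a random shift of $(a,b)$ which has mean zero and whose variance is of the order of the
optimality gap.

Let us comment on related work. \citet{KeYaoYeZhang2022} proved genericity of partial calmness for
$n=1$ and the so-called combined program. That program retains the follower's stationarity conditions
as constraints, which makes the property weaker. For smooth data, the linear independence condition
is generic in complementarity reformulations, see \citet{ScholtesStoehr2001,AllendeStill2013}, and the
bilinear complementarity penalty is locally exact at strongly stationary points under second-order
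conditions, see \citet{RalphWright2004}. These are the closest results we know of. They concern the
space of variables and multipliers, and they need a smooth and regular upper level. Global exactness for
multi-affine objectives over products of polytopes was shown by \citet{HuLiu2022}, extending
\citet{LabbeMarcotteSavard1998} and others. \citet{Kalmoun2026} recently found infeasible local minimizers of the
gap penalty of \citet{MarcotteZhu1996} for all large parameters and excluded them under an error bound.
Our results cover this penalty generically, without an error bound.

Three ideas are borrowed. Exactness is read off from a perturbation function as in
\citet[Section~6.4]{Clarke1983} and \citet{Burke1991}, although we perturb the follower's data and not the
penalized constraint. Generic smoothness of definable maps is used as in
\citet{DrusvyatskiyIoffeLewis2016}. Rounding along directions of concavity is familiar from
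\citet{MotzkinStraus1965} and \citet{AgeevSviridenko2004}.

We fix the notation in Section~\ref{sec:notation}. Section~\ref{sec:criterion} contains a
sufficient condition for partial calmness which applies to arbitrary data. In
Section~\ref{sec:generic}, we prove the main result and estimate the penalty parameter.
Section~\ref{sec:limits} examines the assumptions and treats quadratic and conic lower level
problems. Section~\ref{sec:conclusions} closes the paper.

\section{Notation}\label{sec:notation}

Vectors carry the Euclidean norm and matrices the spectral norm. We write $e_i$ for unit vectors,
$B_i(x)$ for the $i$-th row of $B(x)$, and $\vol$ for the Lebesgue measure. Cubes are axis-parallel.
A vector $v$ is a \emph{proximal subgradient} of an extended real-valued function $V$ at $p$ if
$V(p)$ is finite and there is $\rho>0$ such that
\begin{equation}\label{eq:prox}
  V(p')\ge V(p)+v^\top(p'-p)-\rho\norm{p'-p}^2
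\end{equation}
holds for all $p'$ near $p$. If $V$ is $C^2$ near $p$, then $\nabla V(p)$ has this property.

The term \emph{definable} refers to a fixed o-minimal structure on the real field.
Readers may replace it by \emph{semialgebraic}. Larger structures contain the exponential function
and all analytic functions restricted to compact boxes. We use the following facts,
see \citet{vandenDries1998} and \citet{vandenDriesMiller1996}.
\begin{itemize}
\item[(D1)] Sets given by first-order formulas in definable data are definable.
\item[(D2)] A definable set-valued mapping has a definable selection on its domain.
\item[(D3)] A definable subset of $\R^\ell$ has measure zero if and only if its closure has
  dimension less than $\ell$. Given a definable map on $D\subset\R^\ell$, almost every point of $D$
  has a neighbourhood in $\R^\ell$ which is contained in $D$ and on which the map is $C^2$.
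\item[(D4)] The members of a definable family of subsets of $\R$ have a uniformly bounded number
  of connected components.
\end{itemize}

\section{Partial calmness and the leader's optimal value}\label{sec:criterion}

Set $\ell:=m+q$. For $p=(a,b)\in\R^\ell$ and $z=(x,y)$, we introduce
\begin{align*}
  \Gamma_p(x)&:=\{y\mid A(x)+b+B(x)y\le 0\},\\
  \varphi_p(x)&:=\inf_y\{(c(x)+a)^\top y\mid y\in\Gamma_p(x)\},\\
  G_p(z)&:=\begin{cases}(c(x)+a)^\top y-\varphi_p(x)&y\in\Gamma_p(x),\\ +\infty&\text{otherwise.}\end{cases}
\end{align*}
The gap $G_p(z)\in[0,+\infty]$ vanishes precisely if $y$ solves the shifted lower level problem.
Hence, the shifted versions of \eqref{eq:BPP} and \eqref{eq:OVR} are
\begin{gather}
  \min_z\{F(z)\mid z\in Z,\ G_p(z)=0\},\label{eq:BPPp}\tag{BPP$_p$}\\
  \min_z\{F(z)+\kappa G_p(z)\mid z\in Z\}.\label{eq:OVRp}\tag{OVR$_p(\kappa)$}
\end{gather}
Local minimizers are required to have a finite objective value.

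\begin{definition}
Problem \eqref{eq:BPPp} is \emph{partially calm} at its local minimizer $\bar z$ if $\bar z$ is a local
minimizer of \eqref{eq:OVRp} for some $\kappa>0$ and, thus, for all larger $\kappa$.
\end{definition}

For the equivalence with the original definition, see \citet[Proposition~3.3]{YeZhu1995}.
We will shift the parameter along the directions
\[
  d_i(x):=(-B_i(x)^\top,e_i)\in\R^\ell,\quad i=1,\ldots,q,
  \qquad\text{and we set}\qquad \beta(x):=\max_i\norm{d_i(x)}^2.
\]
The function $\beta$ is continuous. The next lemma is the basis of our analysis.

\begin{lemma}\label{lem:box}
Let $G_p(z)<+\infty$. Then there are $\lambda,s\in\R^q_+$ with $G_p(z)=\lambda^\top s$ such that
the following statements hold for $d_i:=d_i(x)$ and $p(\tau):=p+\sum_i\tau_id_i$.
\begin{itemize}
\item[(i)] If $\tau_i\in\{-\lambda_i,s_i\}$ for all $i$, then $G_{p(\tau)}(z)=0$.
\item[(ii)] If $0<h\le\min\{\lambda_i,s_i\}$, then
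  $G_{p+hd_i}(z)+G_{p-hd_i}(z)\le 2G_p(z)-2h^2$.
\item[(iii)] There is a random vector $p'$ with finitely many values such that
\[
  G_{p'}(z)=0,\qquad \E\,p'=p,\qquad \E\norm{p'-p}^2\le\beta(x)\,G_p(z).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $s:=-A(x)-b-B(x)y\ge0$ be the slack of $y$. Call $\lambda\ge0$ dual feasible if
$c(x)+a+B(x)^\top\lambda=0$. In this case, $(c(x)+a)^\top y=\lambda^\top s+\lambda^\top(A(x)+b)$, and
the last term is the dual objective value. Weak duality gives $G_p(z)\le\lambda^\top s$.
Since $\varphi_p(x)$ is finite, strong duality provides a dual feasible $\lambda$ for which equality holds.

Let $-\lambda\le\tau\le s$. For the parameter $p(\tau)=(a-B(x)^\top\tau,\,b+\tau)$, the point $y$ is
feasible with slack $s-\tau$, and $\lambda+\tau$ is dual feasible. Weak duality yields
\[
  G_{p(\tau)}(z)\le\sum_{i=1}^q(\lambda_i+\tau_i)(s_i-\tau_i).
\]
This implies (i). Adding the inequalities for $\tau=\pm he_i$, we obtain (ii).

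For (iii), draw $\tau_1,\ldots,\tau_q$ independently. Set $\tau_i:=0$ if $\lambda_i=s_i=0$. Otherwise, let
$\tau_i$ equal $s_i$ with probability $\lambda_i/(\lambda_i+s_i)$ and $-\lambda_i$ with probability
$s_i/(\lambda_i+s_i)$. Then $\E\,\tau_i=0$ and $\E\,\tau_i^2=\lambda_is_i$.
The vector $p':=p(\tau)$ has mean $p$, satisfies $G_{p'}(z)=0$ by (i), and independence gives
$\E\norm{p'-p}^2=\sum_i\norm{d_i}^2\lambda_is_i\le\beta(x)G_p(z)$.
\end{proof}

Neither the size of $\lambda$ nor a Hoffman constant enters the estimate in (iii).
The lack of a uniform Hoffman constant is what invalidates the argument of \citet{DempeZemkoho2013},
see \citet[Remark~4.2]{MMZ2020}.
For $\Omega\subset Z$, we now consider the leader's optimal value
\[
  V_\Omega(p):=\inf_z\{F(z)\mid z\in\Omega,\ G_p(z)=0\}.
\]

\begin{theorem}\label{thm:criterion}
Let $F$ be bounded from below on $\Omega\subset Z$, and let $\beta(x)\le\bar\beta$ for all
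$(x,y)\in\Omega$. Assume that $V:=V_\Omega$ has a proximal subgradient $v$ at $p$.
Then there is $\rho>0$ such that \eqref{eq:prox} holds for all $p'\in\R^\ell$, and each such $\rho$ satisfies
\begin{equation}\label{eq:exact}
  \forall z\in\Omega\colon\quad F(z)+\rho\bar\beta\,G_p(z)\ge V(p).
\end{equation}
For $\kappa>\rho\bar\beta$, the restrictions of \eqref{eq:BPPp} and \eqref{eq:OVRp} to $\Omega$ have the
same infimal value and the same global minimizers.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:prox} holds for $\norm{p'-p}\le r$. Since $V\ge\inf_\Omega F$, it extends to all
$p'$ once $\rho$ is increased so that $\rho\ge(V(p)-\inf_\Omega F)/r^2+\norm{v}/r$.

Fix $z\in\Omega$ with $G_p(z)<+\infty$, and take $p'$ from Lemma~\ref{lem:box}(iii).
We have $F(z)\ge V(p')$ for every realization of $p'$. Taking expectations in \eqref{eq:prox} removes the
linear term and leaves
\[
  F(z)\ge V(p)-\rho\,\E\norm{p'-p}^2\ge V(p)-\rho\bar\beta\,G_p(z).
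\]
This is \eqref{eq:exact}. The last assertion follows from
$F+\kappa G_p\ge V(p)+(\kappa-\rho\bar\beta)G_p$ on $\Omega$ and the fact that both objective functions
agree where $G_p$ vanishes.
\end{proof}

\section{Generic partial calmness for linear lower level problems}\label{sec:generic}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $F$, $Z$, $c$, $A$, and $B$ be definable. Then there is a closed definable set
$\mathcal N\subset\R^\ell$ of dimension less than $\ell$ such that each $p\notin\mathcal N$ has the
following properties.
\begin{itemize}
\item[(a)] Problem \eqref{eq:BPPp} is partially calm at all of its local minimizers.
\item[(b)] For each $R>0$, there is $\bar\kappa>0$ such that, for all $\kappa\ge\bar\kappa$, each local
  minimizer $z=(x,y)$ of \eqref{eq:OVRp} with $\norm{x}\le R$ and
  \begin{equation}\label{eq:bounds}
    -R\le F(z)\le F(z)+\kappa G_p(z)\le R
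  \end{equation}
  is a local minimizer of \eqref{eq:BPPp}.
\item[(c)] If \eqref{eq:BPPp} is feasible, $F$ is bounded from below on $Z$, and $B(x)$ is bounded for
  $(x,y)\in Z$, then \eqref{eq:BPPp} and \eqref{eq:OVRp} have the same infimal value and the same global
  minimizers for all sufficiently large $\kappa$.
\end{itemize}
\end{theorem}

Thus, the good parameters contain an open and dense set of full measure.
Assertions (a) and (c) will follow from Theorem~\ref{thm:criterion}. For (b), we show that an
infeasible local minimizer forces a bounded function of $p$ to have curvature of order $\kappa$.
By the next lemma, this can only happen on a small set.

\begin{lemma}\label{lem:hessian}
For each definable family of functions $u_\omega\colon D_\omega\to[-1,1]$ with $D_\omega\subset\R^\ell$,
there is $C>0$ with the following property. For all $\omega$, all $T>0$, and all cubes $Q$ with side length $\sigma$,
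\[
  \vol\{p\in Q\mid u_\omega\text{ is defined and $C^2$ near }p,\ \norm{\nabla^2u_\omega(p)}\ge T\}
  \le C\sigma^{\ell-1}T^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ consist of the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$.
Since $M\mapsto\max_{e\in\mathcal E}|e^\top Me|$ is a norm on the symmetric matrices, it dominates
$\gamma\norm{M}$ for some $\gamma>0$. Hence, it suffices to fix $e\in\mathcal E$ and to estimate the measure of the set
$W$ of all $p\in Q$ near which $u:=u_\omega$ is defined and $C^2$ and for which
$|e^\top\nabla^2u(p)e|\ge\gamma T$.

By (D1) and (D4), each line parallel to $e$ meets $W$ in at most $N$ components, where $N$ does not
depend on $\omega$, $T$, $Q$, or the line. On a component, $e^\top\nabla^2u\,e$ is continuous and nonzero, so its
sign is constant. If the component contains $p\pm he$, we therefore have
\[
  \gamma Th^2\le|u(p+he)+u(p-he)-2u(p)|\le4.
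\]
Its length is thus at most $4(\gamma T)^{-1/2}$. The projection of $Q$ along $e$ has
$(\ell-1)$-dimensional measure at most $\sqrt2\,\sigma^{\ell-1}$, and Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:tail}
Let $F$, $Z$, $c$, $A$, and $B$ be definable. Then there is $C>0$ such that
\begin{equation}\label{eq:tail}
  \frac{\vol(E_t\cap Q)}{\vol Q}\le\frac{C}{\sigma}\sqrt{\frac{\bar\beta R}{t}}
\end{equation}
holds for all $t,R,\bar\beta>0$, all cubes $Q\subset\R^\ell$ with side length $\sigma$, and both of the
following choices of $E_t$.
\begin{itemize}
\item[(i)] $E_t$ is the set of all $p$ such that, for some $\kappa\ge t$, problem \eqref{eq:OVRp} has a
  local minimizer $z=(x,y)$ with $G_p(z)>0$, $\beta(x)\le\bar\beta$, and \eqref{eq:bounds}.
\item[(ii)] Provided that $|F|\le R$ and $\beta\le\bar\beta$ on $Z$, $E_t$ is the set of all $p$ with
  $\inf_Z(F+tG_p)<V_Z(p)<+\infty$.
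\end{itemize}
One constant $C$ serves all members of a definable family of data.
\end{theorem}
\begin{proof}
(i) By (D2), we can select for $p\in E_t$ a number $\kappa(p)\ge t$, a point $z(p)$ with the listed
properties, and a radius $r(p)>0$ such that $z(p)$ minimizes $F+\kappa(p)G_p$ among all points of $Z$
within distance $r(p)$ of $z(p)$. The selection can be made jointly definable in $(p,t,R,\bar\beta)$. Set
\[
  \theta(p):=1/\kappa(p),\qquad U(p):=\theta(p)F(z(p))+G_p(z(p)).
\]
Due to \eqref{eq:bounds}, the functions $t\theta$ and $tU/R$ take values in $[-1,1]$.

By (D3), all these maps are defined and $C^2$ near almost every $p\in E_t$. Fix such a point $p$, and put
$z:=z(p)$. For $p'$ near $p$, continuity gives $\norm{z-z(p')}<r(p')$. Thus, $z$ competes with $z(p')$,
and we obtain
\[
  \psi(p'):=U(p')-\theta(p')F(z)\le G_{p'}(z)
\]
with equality for $p'=p$. Since $0<G_p(z)<+\infty$, Lemma~\ref{lem:box} provides an index $i$ with
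$\lambda_i,s_i>0$, and part (ii) of that lemma yields
\[
  \psi(p+hd_i)+\psi(p-hd_i)-2\psi(p)\le-2h^2
\]
for small $h>0$. Consequently, $d_i^\top\nabla^2\psi(p)d_i\le-2$, which implies
\[
  \norm{\nabla^2U(p)}+R\norm{\nabla^2\theta(p)}\ge2/\bar\beta.
\]
Hence, the Hessian of $tU/R$ or that of $t\theta$ has norm at least $t/(\bar\beta R)$ at $p$.
Lemma~\ref{lem:hessian} gives \eqref{eq:tail}.

(ii) Set $P(p):=\inf_Z(F+tG_p)$. On $E_t$, we have $-R\le P<V_Z\le R$. Near almost every $p\in E_t$,
both $P$ and $V_Z$ are finite and $C^2$. Fix such a point $p$, and choose $z_k=(x_k,y_k)\in Z$ with finite gap
and $F(z_k)+tG_p(z_k)\to P(p)$. Let $\lambda^k,s^k$ be the associated vectors from Lemma~\ref{lem:box}, and put
$\mu_k:=\max_i\min\{\lambda^k_i,s^k_i\}$.

Suppose that $\mu_k\to0$ along a subsequence. In Lemma~\ref{lem:box}(i), we can then choose
$|\tau_i|\le\mu_k$ for all $i$. This produces $p_k\to p$ with $V_Z(p_k)\le F(z_k)$.
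In the limit, $V_Z(p)\le P(p)$, which contradicts $p\in E_t$.

Passing to a subsequence, we thus find $i$, $\eta>0$, and $d$ with
$\min\{\lambda_i^k,s_i^k\}\ge\eta$ and $d_i(x_k)\to d$. For $0<h\le\eta$, Lemma~\ref{lem:box}(ii) shows
\[
  P(p+hd_i(x_k))+P(p-hd_i(x_k))\le2\bigl(F(z_k)+tG_p(z_k)\bigr)-2th^2.
\]
For small $h$, we let $k\to\infty$, and then we let $h\to0$. This gives $d^\top\nabla^2P(p)d\le-2t$.
Since $\norm{d}^2\le\bar\beta$, the Hessian of $P/R$ has norm at least $2t/(\bar\beta R)$ at $p$, and
Lemma~\ref{lem:hessian} applies to the restriction of $P/R$ to $E_t$.

For a definable family of data, one adds its parameters to $(t,R,\bar\beta)$ in both arguments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (D1), the set of all $p$ which violate (a), (b), or (c) is definable. In view of (D3), it suffices to
show that it has measure zero. Then $\mathcal N$ can be taken as its closure.

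(a) Let $\mathcal O$ be the countable family of open balls in $\R^n\times\R^m$ with rational centre and radius.
Each function $V_{Z\cap O}$, $O\in\mathcal O$, is definable. By (D3), almost every $p$ has the property that
all of these functions which are finite at $p$ are $C^2$ near $p$. Fix such a parameter and a local
minimizer $\bar z$ of \eqref{eq:BPPp}. Call $O\in\mathcal O$ \emph{admissible} if $\bar z\in O$,
$V_{Z\cap O}(p)=F(\bar z)$, and $F$ is bounded from below on $O$. By local optimality and lower
semicontinuity, all sufficiently small balls in $\mathcal O$ which contain $\bar z$ are admissible.
For an admissible ball, Theorem~\ref{thm:criterion} applies to $\Omega:=Z\cap O$, and \eqref{eq:exact} is partial
calmness at $\bar z$.

(b) It is enough to consider $R\in\mathbb N$. Set $\bar\beta:=\max_{\norm{x}\le R}\beta(x)$.
A local minimizer of \eqref{eq:OVRp} with zero gap is a local minimizer of \eqref{eq:BPPp}.
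Hence, if (b) fails for $p$ and $R$, then $p$ belongs to all the sets $E_t$, $t>0$, from
Theorem~\ref{thm:tail}(i). By \eqref{eq:tail}, their intersection has measure zero.

(c) The function $V_Z$ is $C^2$ near almost every point where it is finite. At such points, we apply
Theorem~\ref{thm:criterion} to $\Omega:=Z$.
\end{proof}

\begin{remark}
In the classical compact setting, the bounds in (b) are automatic. Let $Z=X\times\R^m$, let $X$ and
$\bigcup_{x\in X}\Gamma_p(x)$ be bounded, and let $F$ be Lipschitz continuous with constant $L$ on a ball
containing their product. Take a local minimizer $(x,y)$ of \eqref{eq:OVRp} and a lower level solution $y^*$.
The gap decreases linearly on the segment from $y$ to $y^*$, so local optimality forces
$\kappa G_p(x,y)\le L\norm{y-y^*}$. Hence, one value of $R$ works for all $\kappa$. For $p\notin\mathcal N$ and
large $\kappa$, \emph{every} local minimizer of \eqref{eq:OVRp} is then a local minimizer of \eqref{eq:BPPp}.
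\end{remark}

\begin{remark}
Lower level equality constraints $A'(x)+B'(x)y=0$ with definable data need not be shifted. One keeps their multipliers
fixed in the proof of Lemma~\ref{lem:box}, and nothing else changes. For a linear program in standard form,
it therefore suffices to shift the costs and the bounds on the variables.
\end{remark}

\begin{remark}
The point $z$ is fixed in Lemma~\ref{lem:box}, so the cost vector may depend on $y$ as well. Then
\[
  G_p(x,y)=\sup_{y'}\{(c(x,y)+a)^\top(y-y')\mid y'\in\Gamma_p(x)\},\qquad y\in\Gamma_p(x),
\]
is the gap function of a variational inequality. Theorems~\ref{thm:criterion}, \ref{thm:main},
and~\ref{thm:tail} hold with the same proofs and without monotonicity of $c(x,\cdot)$.
In particular, the counterexamples of \citet{Kalmoun2026} which persist for all large penalty parameters are
exceptional, too. The choice $\Gamma_p(x)=\{y\mid y\ge b\}$ gives the bilinear penalty
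$(c(x,y)+a)^\top(y-b)$ for complementarity constraints.
\end{remark}

For polynomial data, the coefficients can be treated as parameters of a semialgebraic family. The constant
in \eqref{eq:tail} then depends only on the dimensions, the degrees, and the number of constraints.
We do not claim that it is small. For shortest path, assignment, or spanning tree followers,
there is a polynomial bound which needs neither definability nor a shift of the right-hand side.
It covers toll setting with bounded tolls and bilinear revenue. The proof treats one cost coefficient at a time,
as in \citet{BeierVoecking2006}. For a single linear program without a leader, see \citet{Friedlander2026}.

\begin{theorem}\label{thm:binary}
Let the follower minimize $(c(x)+a)^\top y$ over a fixed nonempty polytope $Y$ with vertices in $\{0,1\}^m$, and
denote the gap by $G_a$. Let $Z=X\times Y$ with an arbitrary nonempty set $X$. Assume that $0\le F\le R$ on $Z$
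and that $F(x,\cdot)$ is concave on $Y$ for each $x\in X$. If $a$ is uniformly distributed on a cube with side
length $\sigma$ and $\kappa>0$, then
\[
  \inf_Z(F+\kappa G_a)=V_Z(a)
\]
holds outside an event of probability at most $4m^2R/(\sigma\kappa)$.
\end{theorem}
\begin{proof}
For a vertex $v$ of $Y$, set $V^v(a):=\min\{R,\inf\{F(x,v)\mid x\in X,\ G_a(x,v)=0\}\}$.
Concavity gives $V_Z=\min_vV^v$. The function $V^v$ is nonincreasing in $a_j$ if $v_j=0$ and nondecreasing
in $a_j$ if $v_j=1$. Put $L:=\kappa/m$, $W_0:=V_Z$, and
\[
  W_j(a):=\inf_{h\in\R}\{W_{j-1}(a+he_j)+L|h|\},\qquad j=1,\ldots,m.
\]
This operation commutes with finite minima and preserves monotonicity in each coordinate.
Hence, each $W_j$ is a finite minimum of coordinatewise monotone functions with values in $[0,R]$ and, in
particular, measurable.

On a line parallel to $e_j$, the function $W_{j-1}$ is therefore the minimum of two monotone functions.
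If $W_j(a)<W_{j-1}(a)$, then one of them varies by more than $L\vol I$ on a compact interval $I$ containing $a_j$.
Its derivative is, up to sign, a measure of mass at most $R$. By the one-dimensional Hardy--Littlewood maximal
inequality, such intervals cover a set of measure at most $2R/L$ for each of the two functions.
Fubini's theorem shows that $W_j(a)\ne W_{j-1}(a)$ has probability at most $4R/(L\sigma)$.
Outside an event of probability $4mR/(L\sigma)$, we thus have $W_m(a)=V_Z(a)$, i.e.,
\[
  \forall a'\in\R^m\colon\quad V_Z(a')\ge V_Z(a)-L\norm{a'-a}_1.
\]
Fix $x\in X$ and a vertex $v$, and set $a'_j:=a_j+(1-2v_j)G_a(x,v)$. Every other vertex differs from $v$ in at
least one coordinate, so $G_{a'}(x,v)=0$. It follows that
$F(x,v)\ge V_Z(a')\ge V_Z(a)-\kappa G_a(x,v)$. Since $F+\kappa G_a$ is concave in $y$, it is bounded
from below by $V_Z(a)$ on all of $Z$.
\end{proof}

\section{On the limits of generic partial calmness}\label{sec:limits}

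First, we confirm that Theorem~\ref{thm:main} cannot be obtained from an error bound.
Failure of \eqref{eq:EB} for parametric costs was already observed by \citet[Example~3.9]{HenrionSurowiec2011}.

\begin{example}\label{ex:EB}
Let $F(x,y):=x+y$ and $Z:=\R^2$, and let the follower minimize $(x+a)y$ over $[b_1,1-b_2]$, where
$|b_1|,|b_2|<1/4$. Near $\bar z:=(-a,b_1)$, the feasible set of \eqref{eq:BPPp} consists of the points
$\bar z+(h,0)$ and $\bar z+(0,h)$ with $h\ge0$. Thus, $\bar z$ is a local minimizer. The point
$\bar z+(h,h)$ has distance $h$ from the feasible set, but its gap is $h^2$. For this open set of
parameters, \eqref{eq:EB} fails, and so do all the sufficient conditions from \citet[Section~3]{MMZ2020}.

For $F(x,y):=-y$, each point $(x,b_1)$ with $x>-a$ is a local minimizer, and it requires $\kappa\ge1/(x+a)$.
Hence, the penalty parameter in Theorem~\ref{thm:main}(a) has to depend on the minimizer.
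\end{example}

The next two examples show that neither of the two shifts can be omitted.

\begin{example}
We fix $a=0$ in \citet[Example~4.5]{MMZ2020}. Thus, $F(x,y)=y-x$, and the follower minimizes $-x^2y$ over
$[b_1,1-b_2]$. For all small $b$, the point $(0,b_1)$ is a local minimizer. At $(h,b_1)$, the penalized
objective value is $b_1-h+\kappa h^2(1-b_1-b_2)$, so partial calmness fails.
\end{example}

\begin{example}
Now we fix $b=0$. Let $Z:=\{(x,y)\in\R^3\times\R^2\mid x_3\ge0\}$, abbreviate $\eta:=y_2-2x_2y_1$, and set
\[
  F(x,y):=-x_1-\eta,\qquad c(x):=(x_2^2-2x_2x_3-x_1,\ x_3-x_2).
\]
The lower level constraints are $y_1\ge0$ and $0\le\eta\le x_3^2$. In the coordinates $(y_1,\eta)$,
the follower's objective function is
\[
  \bigl(a_1+a_2^2-x_1-(x_2-a_2)^2\bigr)y_1+\bigl(x_3-(x_2-a_2)\bigr)\eta.
\]
At a feasible point of \eqref{eq:BPPp}, the first coefficient is nonnegative. If $\eta>0$, the second one is
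nonpositive, which gives $\eta\le x_3^2\le(x_2-a_2)^2$. In all cases, $F\ge-a_1-a_2^2$. This bound is attained at
$\bar x:=(a_1+a_2^2,a_2,0)$ and $\bar y:=0$. At $x=\bar x+he_3$ and $y=(0,h^2)$ with $h>0$, the value of $F$ is
smaller by $h^2$, while the gap is $h^3$. Partial calmness thus fails at a global minimizer for every $a\in\R^2$.
\end{example}

Definability cannot be replaced by Lipschitz continuity.

\begin{example}
Fix $\varepsilon\in(0,1/2)$. For all $k\ge1$ and $j\in\mathbb Z$, remove from $\R$ the open interval with centre
$j4^{-k}$ and radius $\varepsilon8^{-k}$. The remaining set $D$ satisfies $D=-D$ and
$\vol(D\cap[0,1])\ge1-2\varepsilon$. Let $Z:=\R^2$ and $F(x,y):=-\min\{\dist(x,D),\dist(y,D)\}$, and let the follower
minimize $(x+a)y$ subject to $y\ge b$. Feasible points of \eqref{eq:BPPp} satisfy $x=-a$ or $y=b$.
For $a,b\in D$, the function $F$ vanishes at all of them, so $(-a,b)$ is a global minimizer.
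Choose multiples $x_k\in(-a,-a+4^{-k}]$ and $y_k\in(b,b+4^{-k}]$ of $4^{-k}$. Then
\[
  F(x_k,y_k)+\kappa G_p(x_k,y_k)\le-\varepsilon8^{-k}+\kappa16^{-k}<0
\]
for large $k$. Partial calmness fails for a set of parameters in $[0,1]^2$ of measure at least $(1-2\varepsilon)^2$.
\end{example}

It remains to discuss linearity. Let us add $\tfrac12y^\top Hy$ to the follower's objective function, where $H$ is
a fixed symmetric positive semidefinite matrix, and define $\varphi_p$, $G_p$, and $V_\Omega$ accordingly.
Admissible balls are understood as in the proof of Theorem~\ref{thm:main}(a). In this setting, generic partial
calmness can be characterized completely.

\begin{theorem}\label{thm:quadratic}
Let the data be definable. For almost every $p$ and every local minimizer $\bar z$ of \eqref{eq:BPPp},
the vector $w:=\nabla_aV_{Z\cap O}(p)$ exists and does not depend on the admissible ball $O$. Moreover,
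\eqref{eq:BPPp} is partially calm at $\bar z$ if and only if $Hw=0$.
\end{theorem}
\begin{proof}
By (D3), almost every $p$ has the following two properties. Each of the countably many functions $V_{Z\cap O}$
which is finite at $p$ is $C^2$ near $p$, and any two of them which have the same finite value at $p$ agree near $p$.
This proves the first assertion. Let $O$ be admissible, and put $\Omega:=Z\cap O$ and $V:=V_\Omega$.

Assume $Hw=0$. As in Theorem~\ref{thm:criterion}, inequality \eqref{eq:prox} holds on $\R^\ell$ with
$v=\nabla V(p)$ and some $\rho>0$. Fix $z=(x,y)\in\Omega$ with finite gap and slack $s$. By the Frank--Wolfe theorem, the
lower level problem has a solution $y^*$. Let $\lambda$ be a multiplier for $y^*$, and set $u:=H(y-y^*)$. Then
\[
  G_p(z)=\tfrac12(y-y^*)^\top H(y-y^*)+\lambda^\top s,\qquad Hy+c(x)+a-u+B(x)^\top\lambda=0.
\]
In particular, $\norm{u}^2\le2\norm{H}G_p(z)$. Draw $\tau$ as in the proof of Lemma~\ref{lem:box}(iii), and let
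$p':=p-(u,0)+\sum_i\tau_id_i(x)$. For this parameter, $y$ and $\lambda+\tau$ satisfy the follower's
Karush--Kuhn--Tucker conditions, so $F(z)\ge V(p')$. Taking expectations in \eqref{eq:prox} gives
\[
  F(z)\ge V(p)-w^\top u-\rho\bigl(2\norm{H}+\beta(x)\bigr)G_p(z).
\]
Since $w^\top u=0$ and $\beta$ is bounded on $O$, partial calmness follows.

Assume $Hw\ne0$, so that $\gamma:=w^\top Hw>0$. For small $h>0$, set $p_h:=(a-hHw,b)$, and choose
$z_h=(x_h,y_h)\in\Omega$ with $G_{p_h}(z_h)=0$ and
\[
  F(z_h)\le V(p_h)+h^2=F(\bar z)-\gamma h+O(h^2).
\]
Let $f$ be the follower's objective function for $x_h$ and $p$. The point $y_h$ minimizes the quadratic function
$y\mapsto f(y)-hw^\top Hy$ over $\Gamma_p(x_h)$. For each $y$ in this set, we therefore have
\[
  f(y_h)-f(y)\le-hw^\top H(y-y_h)-\tfrac12(y-y_h)^\top H(y-y_h)\le\tfrac12\gamma h^2.
\]
Hence, $G_p(z_h)\le\gamma h^2/2$, and $F(z_h)+\kappa G_p(z_h)<F(\bar z)$ holds for each $\kappa>0$ once $h$ is small.
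As $O$ can be chosen arbitrarily small, partial calmness fails.
\end{proof}

For positive definite $H$, partial calmness thus generically requires that the follower's costs have no first-order
influence on the leader's optimal value. Curvature of the constraints is an obstruction as well.

\begin{theorem}\label{thm:conic}
Let $K\subset\R^q$ be a closed, convex, pointed, and definable cone with nonempty interior. Let the follower minimize
$(c(x)+a)^\top y$ subject to $A(x)+b+B(x)y\in-K$. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] For all $n$ and $m$, all definable data, and almost every $p$, problem \eqref{eq:BPPp} is partially calm at all
  of its local minimizers.
\item[(ii)] The cone $K$ is polyhedral.
\end{itemize}
\end{theorem}
\begin{proof}
Let $K$ be polyhedral. It suffices to establish Lemma~\ref{lem:box}(iii) with some continuous function
$\beta$, since the proof of Theorem~\ref{thm:main}(a) uses nothing else about the lower level apart from definability.
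Let $v_j$ and $u_i$ be finitely many generators of $K$ and of its dual cone, respectively. If $G_p(z)$ is finite,
duality gives $G_p(z)=\lambda^\top s$, where $\lambda=\sum_i\alpha_iu_i$ is dual feasible, $s=\sum_j\gamma_jv_j$ is the slack,
and $\alpha,\gamma\ge0$. As long as $\lambda^\top s>0$, choose $i$ and $j$ such that $\alpha_i$, $\gamma_j$, and $u_i^\top v_j$ are positive.
Draw $\tau\in\{-\alpha_i,\gamma_j\}$ with conditional mean zero, and update
\[
  \alpha_i\leftarrow\alpha_i+\tau,\qquad \gamma_j\leftarrow\gamma_j-\tau,\qquad p\leftarrow p+\tau(-B(x)^\top u_i,v_j).
\]
The new $\lambda$ is dual feasible and the new $s$ is the slack for the new parameter. Each step reduces the
number of positive coefficients, so after a bounded number of steps we reach $p'$ with $G_{p'}(z)=0$.
Given the past, a step lowers the expectation of $\lambda^\top s$ by $u_i^\top v_j\,\E\,\tau^2$.
The increments of $p$ are martingale differences, so their variances add up. This proves
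Lemma~\ref{lem:box}(iii) with
\[
  \beta(x):=\max\bigl\{(\norm{B(x)^\top u_i}^2+\norm{v_j}^2)/u_i^\top v_j\bigm| u_i^\top v_j>0\bigr\}.
\]

Let $K$ be nonpolyhedral. After a linear change of coordinates, $K$ is generated by $Y\times\{1\}$, where
$Y\subset\R^{q-1}$ is compact, convex, and not a polytope. Take $m:=q-1$, $Z:=\{0\}\times\R^m$, $c:=0$, and the constraint
$(y,1)-b\in K$. For $b=(b',b_q)$ with $b_q<1$, the follower's feasible set is $b'+(1-b_q)Y$.
The concave function $\psi(a):=\min_{y\in Y}a^\top y$ is $C^2$ on an open and dense definable set, which has finitely many
components. There, $\nabla\psi(a)$ is the unique minimizer. If $\nabla^2\psi$ vanished on this set, finitely many
points of $Y$ would realize $\psi$ on a dense set and, by continuity, everywhere. Then $Y$ would be a polytope.
Hence, there is a vector $e$ with $e^\top\nabla^2\psi(a)e<0$ for all $a$ in a nonempty open set.

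Fix such a vector $a$, and put $F(x,y):=e^\top y$ and $y_h:=b'+(1-b_q)\nabla\psi(a+he)$. The point $(0,y_0)$ is the only
feasible point of \eqref{eq:BPPp}. We have $y_h\to y_0$ as $h\to0$ and $e^\top(y_h-y_0)<0$ for small $h>0$.
Optimality of $y_h$ for the costs $a+he$ gives $G_p(0,y_h)=a^\top(y_h-y_0)\le-he^\top(y_h-y_0)$. Therefore,
\[
  F(0,y_h)+\kappa G_p(0,y_h)-F(0,y_0)\le(1-\kappa h)\,e^\top(y_h-y_0)<0
\]
for small $h>0$. Partial calmness fails for an open set of parameters.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For definable data, the assertion of \citet{DempeZemkoho2013} which was refuted by \citet{MMZ2020} fails only on a
lower-dimensional set of lower level costs and right-hand sides. Outside such a set, the value function penalty
preserves every local minimizer and, for large parameters and within prescribed bounds, creates no new ones.
Both shifts are needed, and the result does not extend to any nonpolyhedral cone of the kind considered in
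Theorem~\ref{thm:conic}. Our statements concern the shifted problems. They do not assert that their solutions are close to those
of a given degenerate instance. We also do not know whether the exponent $1/2$ in \eqref{eq:tail} is optimal, or how far
the polynomial bound of Theorem~\ref{thm:binary} extends beyond polytopes with binary vertices.

\end{document}
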